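\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{0}}

\title{A Short Proof of the Maximin Phase Transition of\\ Message Passing for Block Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many nonzero blocks approximate message passing (AMP) can recover from very few random linear measurements. Taeb, Maleki, Studer, and Baraniuk showed that, for block size $B$ and undersampling ratio $\delta\to0$, the maximin phase transition of AMP and the phase transition of group LASSO are both asymptotic to $B/(2\log(1/\delta))$. In this paper, we give an elementary proof. Its main step bounds the risk of an arbitrary thresholding function by the triangle inequality, without Bayes estimators or asymptotic expansions of integrals. The same proof covers block sizes $B=o(\log(1/\delta))$.
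\end{abstract}

\section{Introduction}

In compressed sensing, a vector $\bx\in\R^N$ with $k$ nonzero entries is reconstructed from $n<N$ measurements $\by=A\bx$. When the nonzero entries come in blocks of size $B$, two standard methods are group LASSO \cite{YL} and approximate message passing (AMP) \cite{DMM,DJM}. For Gaussian $A$ and a fixed ratio $\delta=n/N$, each is described by its phase transition (PT), the value of $\rho=k/n$ at which recovery breaks down \cite{Sto,DJM,ALMT}.

AMP can be run with many thresholding functions, and Donoho, Johnstone, and Montanari \cite{DJM} used this freedom to improve on group LASSO for large blocks. Taeb, Maleki, Studer, and Baraniuk \cite{TMSB} showed that the advantage disappears, to first order, if $B$ is fixed and $\delta\to0$. They apply Laplace's method to an implicit equation for the best soft threshold. They then analyze the Bayes estimator of a prior supported on the origin and a sphere, and convert its risk into a PT.

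Several other works are closely related. For $B=1$, Donoho, Maleki, and Montanari \cite{DMM} deduced the optimality of soft thresholding from the minimax risk of a sparse normal mean, whose classical lower bound uses the posterior of a two-point prior \cite{DJHS,DJ}. Reeves, Xu, and Zadik \cite{RXZ} located the AMP threshold for a scalar two-point prior from an exact formula for its Bayes risk. More recently, Dey and Donoho \cite{DD} showed that block soft thresholding is asymptotically minimax under extreme sparsity; they also analyze the equation for the best threshold.

In this paper, we prove the result of \cite{TMSB} without finding an optimal threshold, an optimal estimator, or a posterior distribution. The argument is as follows. On the ball of radius $T=\sqrt{2\log(1/\delta)}$, the standard Gaussian density is at least $\delta$ times its maximum. A thresholding function whose risk on zero blocks is $O(\delta)$ must therefore have bounded $L^2$ norm on this ball. It then misses almost all of any block whose norm is slightly below $T$, which forces $\rho\le(1+o(1))B/T^2$. The estimate holds at every noise level, so we can apply it directly to one step of AMP. In particular, we do not need the correspondence between minimax risk and PT from \cite{DJM}.

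The ingredients have precedents. The two-point signal distribution is that of \cite{DJHS,DJ}. Our key estimate, Lemma~\ref{lem:two}, is a variant of the constrained risk inequality of Brown and Low \cite{BL}; see also \cite{DR}. Their Cauchy--Schwarz step would lose a factor of two here, and we replace it by the familiar device of changing measure only on a likely event. The risk bound that we use for soft thresholding is known \cite{DJM}. We derive it from the Lipschitz property of proximal maps, in the spirit of \cite{OH}, and evaluate it at a convenient threshold, as in \cite{DJ,CRPW}.

\section{Background}

\subsection{Notation}

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $\bz\sim N(0,I_B)$. The matrix $A\in\R^{n\times N}$ has independent $N(0,1/n)$ entries. The signal has $M=N/B$ blocks $\bx_1,\dots,\bx_M$, of which $k/B$ are nonzero. We let $N\to\infty$ with $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1]$, and we put
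\[
\epsilon=\rho\delta,\qquad T=\sqrt{2\log(1/\delta)}.
\]
In the analysis of AMP, a block is zero with probability $1-\epsilon$ and is otherwise drawn from a distribution $G$ on $\R^B$. The risk of a measurable function $\eta:\R^B\to\R^B$ at noise level $\sigma>0$ is
\[
R(\bv)=\E\|\eta(\bv+\sigma\bz)-\bv\|^2,\qquad \bv\in\R^B .
\]
Block soft thresholding is the map $\eta^{\rm soft}(\bw;\tau)=(1-\tau/\|\bw\|)_+\bw$, with $\eta^{\rm soft}(\bo;\tau)=\bo$. It is the proximal map of $\tau\|\cdot\|$, and hence is $1$-Lipschitz.

\subsection{Group LASSO and approximate message passing}

Group LASSO minimizes $f(\bx)=\sum_j\|\bx_j\|$ subject to $A\bx=\by$. AMP iterates $\bx^{t+1}=\eta^t(\bx^t+A^*\mathbf{e}^t)$, where $\mathbf{e}^t$ is a corrected residual and $\eta^t$ acts on each block separately. As in \cite{TMSB}, the performance of AMP is defined through the \emph{state evolution} recursion
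\begin{equation}\label{eq:se}
\MSE^{t+1}=\frac{1}{\delta B}\Big((1-\epsilon)R(\bo)+\epsilon\int R(\bv)\,G(\mathrm{d}\bv)\Big),
\end{equation}
where $R$ is the risk of $\eta^t$ at noise level $\sigma=\sqrt{\MSE^t}$. A \emph{thresholding rule} is any measurable $\overline\eta:\R^B\times(0,\infty)\to\R^B$. It prescribes $\eta^t=\overline\eta(\cdot,\MSE^t)$.

\subsection{Phase transition}

We say that AMP \emph{succeeds} if the recursion \eqref{eq:se} reaches or converges to zero from every initial value $\MSE^0>0$. Its PT $\rho^{\overline\eta}(\delta,G)$ is the supremum of the $\rho\in(0,1]$ for which it succeeds, or zero if there are none. The PT $\rho^{\rm L}(\delta)$ of group LASSO is the value of $\rho$ below which the probability of exact recovery tends to one, and above which it tends to zero.

\section{Main results}

Since $G$ is usually unknown, a rule is judged by its worst case over $G$. The best PT that AMP can guarantee is thus
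\[
\rho^*(\delta)=\sup_{\overline\eta}\,\inf_G\,\rho^{\overline\eta}(\delta,G).
\]
The following two statements are Theorems 3.1 and 3.2 of \cite{TMSB}.

\begin{theorem}\label{thm:amp}
For every fixed $B\ge1$,
\[
\rho^*(\delta)\sim\frac{B}{2\log(1/\delta)}\quad\text{as}\quad\delta\to0 .
\]
\end{theorem}

Our proof of this theorem is self-contained, and shows that block soft thresholding attains the stated behavior. Group LASSO attains it as well.

\begin{theorem}\label{thm:lasso}
For every fixed $B\ge1$,
\[
\rho^{\rm L}(\delta)\sim\frac{B}{2\log(1/\delta)}\quad\text{as}\quad\delta\to0 .
\]
\end{theorem}

Both theorems remain true for $B=o(\log(1/\delta))$; see Remark~\ref{rem:B}. Consequently, a block-separable rule such as Stein's shrinkage needs blocks of size at least of order $\log(1/\delta)$ to improve on the worst-case PT of group LASSO by a constant factor.

\section{Proofs of the main results}

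We treat block soft thresholding first, and then arbitrary rules. Define
\[
r(\tau)=\E(\|\bz\|-\tau)_+^2\le B,\qquad
H(\epsilon,\tau)=\epsilon(B+\tau^2)+(1-\epsilon)r(\tau).
\]
The inequality $H(\rho\delta,\tau)<\delta B$ is linear in $\rho$. It holds for some $\tau>0$ exactly when
\begin{equation}\label{eq:rho0}
\rho<\rho_0(\delta):=\sup_{\tau>0}\frac{B-r(\tau)/\delta}{B+\tau^2-r(\tau)} .
\end{equation}
Both theorems will follow from the chain
\begin{equation}\label{eq:chain}
(1-o(1))\frac{B}{T^2}\;\le\;\rho_0(\delta)\;\le\;\rho^*(\delta)\;\le\;(1+o(1))\frac{B}{T^2}.
\end{equation}

\subsection{Proof of the lower bound}

\begin{lemma}\label{lem:soft}
The first two inequalities in \eqref{eq:chain} hold.
\end{lemma}

\begin{proof}
Fix $b>1$. If $\|\bz\|>bT$, then $\delta^b e^{\|\bz\|^2/(2b)}>1$. Hence
\begin{equation}\label{eq:tail}
r(bT)\le\delta^b\,\E\big\{\|\bz\|^2e^{\|\bz\|^2/(2b)}\big\}=o(\delta),
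\end{equation}
because the expectation is finite and does not depend on $\delta$. Taking $\tau=bT$ in \eqref{eq:rho0} gives $\rho_0(\delta)\ge(1-o(1))B/(bT)^2$. Since $b>1$ is arbitrary, the first inequality follows.

For the second, let $0<\rho<\rho_0(\delta)$ and choose $\tau>0$ with $H(\epsilon,\tau)<\delta B$. At noise level $\sigma$, use $\eta=\eta^{\rm soft}(\cdot\,;\sigma\tau)$, so that $R(\bo)=\sigma^2r(\tau)$. Write any $\bv\in\R^B$ as $\|\bv\|\bu$ with $\|\bu\|=1$. Then $\bv=\eta(\bv+\sigma\tau\bu)$, and the Lipschitz property gives
\[
R(\bv)\le\E\|\sigma\bz-\sigma\tau\bu\|^2=\sigma^2(B+\tau^2).
\]
For every $G$, \eqref{eq:se} now yields $\MSE^{t+1}\le\frac{H(\epsilon,\tau)}{\delta B}\,\MSE^t$. Thus AMP succeeds, and $\rho^*(\delta)\ge\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:amp}}\label{sec:upper}

It remains to prove the last inequality in \eqref{eq:chain}. Fix $0<c<1$, and let
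\[
p=\mathbb{P}\{\|\bz\|\le(1-c)T\},
\]
which tends to one as $\delta\to0$.

\begin{lemma}\label{lem:two}
For every measurable $\eta$, every $\sigma>0$, and every $\bv$ with $\|\bv\|\le c\sigma T$,
\[
\sqrt{p}\,\|\bv\|\le\sqrt{R(\bv)}+\sqrt{R(\bo)/\delta}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be the density of $\sigma\bz$. If $\|\bw\|\le\sigma T$, then
\[
\phi(\bw)\ge e^{-T^2/2}\phi(\bo)=\delta\,\phi(\bo)\ge\delta\,\phi(\bw-\bv).
\]
Put $\hat\bv=\eta(\bv+\sigma\bz)$. On the event $S=\{\|\bz\|\le(1-c)T\}$ we have $\|\bv+\sigma\bz\|\le\sigma T$, so
\[
\E\big\{\|\hat\bv\|^2 1_S\big\}
\le\int_{\|\bw\|\le\sigma T}\|\eta(\bw)\|^2\phi(\bw-\bv)\,\mathrm{d}\bw
\le\frac1\delta\int\|\eta(\bw)\|^2\phi(\bw)\,\mathrm{d}\bw=\frac{R(\bo)}{\delta}.
\]
Now apply the triangle inequality in $L^2$ to $\bv1_S=(\bv-\hat\bv)1_S+\hat\bv1_S$.
\end{proof}

Let $\delta\le1/2$, and let $G$ be the point mass at a vector $\bv$ of norm $cT$. Suppose that AMP succeeds at $\rho$ with some rule $\overline\eta$, and start it from any $\MSE^0\ge1$. At some step we must have $\MSE^t\ge1>\MSE^{t+1}$. Both terms in \eqref{eq:se} are nonnegative and $1-\epsilon\ge1/2$, so at this step
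\[
R(\bv)<B/\rho\qquad\text{and}\qquad R(\bo)/\delta<2B .
\]
Since $\sigma\ge1$, Lemma~\ref{lem:two} applies and gives $cT\sqrt p\le\sqrt{B/\rho}+\sqrt{2B}$. This bound does not depend on $\overline\eta$. For small $\delta$, we conclude that
\begin{equation}\label{eq:upper}
\rho^*(\delta)\le\frac{B}{\big(cT\sqrt p-\sqrt{2B}\big)^2}=(1+o(1))\frac{B}{c^2T^2}.
\end{equation}
Since $c<1$ is arbitrary, this proves \eqref{eq:chain} and Theorem~\ref{thm:amp}. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}

By \eqref{eq:chain}, it suffices that $\rho^{\rm L}=\rho_0$. Put $h(\epsilon)=\inf_{\tau>0}H(\epsilon,\tau)$. The identity then says that the PT of group LASSO is the curve $h(\epsilon)=\delta B$. This is the known formula that \cite{TMSB} quotes from \cite{DMM,DJM} as its starting point. For completeness, we check it for the convex program itself, using the following general result \cite[Theorems II and 4.3]{ALMT}.

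\begin{quote}
Let $f$ be a norm on $\R^N$, let $\bx\ne\bo$, and let $\mathbf g\sim N(0,I_N)$. The statistical dimension $D$ of the descent cone of $f$ at $\bx$ satisfies
\[
\Big|D-\inf_{\tau\ge0}\E\operatorname{dist}^2\big(\mathbf g,\tau\,\partial f(\bx)\big)\Big|
\le\frac{2\sup\{\|\mathbf s\|:\mathbf s\in\partial f(\bx)\}}{f(\bx/\|\bx\|)} .
\]
For $0<\alpha<1$, put $a=\sqrt{8\log(4/\alpha)}$. The probability that $\bx$ is the unique minimizer of $f$ on $\{\bx':A\bx'=A\bx\}$ is at least $1-\alpha$ if $n\ge D+a\sqrt N$, and at most $\alpha$ if $n\le D-a\sqrt N$.
\end{quote}

For the group LASSO norm, the $j$th block of a subgradient is $\bx_j/\|\bx_j\|$ if $\bx_j\neq\bo$, and is any point of the unit ball otherwise. A nonzero block therefore contributes $B+\tau^2$ to the expected squared distance, and a zero block contributes $r(\tau)$. Hence $|D-Mh(k/N)|\le2\sqrt M$. As an infimum of affine functions, $h$ is concave, and so it is continuous on $(0,1)$. It follows that
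\[
(n-D)/M\to\delta B-h(\rho\delta).
\]
By \eqref{eq:rho0}, this limit is positive for $\rho<\rho_0$. It is negative for $\rho>\rho_0$, by concavity, because $h(\rho_0\delta)\ge\delta B$ and $h(1)=B>\delta B$. The recovery probability tends to one in the first case and to zero in the second. Thus $\rho^{\rm L}=\rho_0$. \qed

\begin{remark}[Initialization]
Section~\ref{sec:upper} allows the functions $\eta^t$ to depend on $t$, $\rho$, and $G$. It also applies if success is required only from the usual start $\bx^0=\bo$. In that case $\MSE^0=\rho c^2T^2/B$, so either $\MSE^0\ge1$ or already $\rho<B/(cT)^2$.
\end{remark}

\begin{remark}[Growing blocks]\label{rem:B}
Suppose that $B=B(\delta)=o(T^2)$. The expectation in \eqref{eq:tail} equals $B(1-1/b)^{-B/2-1}=B\delta^{-o(1)}$. Hence $r(bT)/\delta=o(B)$, and \eqref{eq:rho0} still gives $\rho_0\ge(1-o(1))B/(bT)^2$. Markov's inequality gives $p\ge1-B/((1-c)T)^2\to1$, and $\sqrt{2B}=o(T)$, so \eqref{eq:upper} also remains valid. Both theorems therefore hold for $B=o(\log(1/\delta))$.
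\end{remark}

\end{document}
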